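# Prediction Pivots Under Covariate Shift and Burgers' Equation, With an Application to Causal Inference

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The fitted conditional distribution function, evaluated at one future outcome, is widely used as an approximate pivot. We ask which analytic single-index regression models make its law free of the parameter under every small exponential tilt of the covariates. The question reduces to a forced Burgers equation. For a broad class of estimators, efficient or not, pivotality up to $o(n^{-2})$ forces a linear transformation model. With at most one dispersion parameter, it forces a transformed location–scale model. If the index has unbounded range, pivotality up to $o(n^{-1})$ suffices. Bounded ranges admit exceptions. In models obtained by shearing a density, the uncalibrated plug-in interval has coverage error $O(n^{-2})$ at every level and covariate value. No other models improve on the usual order $n^{-1}$ in this sense, and none improves on $n^{-2}$. For causal inference with limited overlap, we determine exactly when the law of the statistic can be consistently estimated, by resampling or otherwise.

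**KEYWORDS:** Burgers' equation; Causal inference; Covariate shift; Pivotal quantity; Prediction interval

## 1. Introduction

A standard way to predict a continuous outcome is to fit a parametric model for its conditional cumulative distribution function (CDF) and invert the statistic

$$U=F(Y_{n+1}\mid \mathbf X_{n+1};\widehat{\boldsymbol\theta}).$$

Calibration of $U$ was developed by Cox (1975), Beran (1990), and Lawless and Fredette (2005). Chernozhukov, Wüthrich, and Zhu (2021) built conformal scores from it. Qin et al. (2024) extended the approach to covariate shift, approximating the law of $U$ by resampling from an exponentially tilted empirical distribution.

Let $(\mathbf X_i,Y_i)$, $i\le n$, be iid training data with covariate law $P_0$. The independent test point has the same conditional outcome distribution, but its covariate law is

$$dP_{\boldsymbol\beta}(\mathbf x)\propto \exp(\boldsymbol\beta^\top\mathbf x)\,dP_0(\mathbf x).\tag{1}$$

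If the law of $U$ does not depend on $\boldsymbol\theta$, its quantiles give exact prediction limits. Qin et al. (2024, sec. 2.3) invoke this exactly pivotal case to motivate their method. When does it occur? The familiar examples have a group structure. However, the law of a single $U$ is only an average over training samples, so dependence on $\boldsymbol\theta$ could cancel without any symmetry. Such cancellation does occur at order $n^{-1}$.

This article gives three results. The first (Section 2.2) classifies the models in which $U$ is pivotal. The second (Section 2.3) identifies the models whose plug-in intervals need no calibration at order $n^{-1}$. The third (Section 3) determines when the law of $U$ can be estimated if treatment arms overlap poorly.

## 2. Pivotal Prediction Methods

### 2.1. A Brief Review of Existing Results

Sufficient conditions are classical. David and Johnson (1948) showed that the estimated probability integral transform has a parameter-free law in location–scale families. Lawless and Fredette (2005) and Tian, Nordman, and Meeker (2022) give the resulting exact prediction intervals. In general regular models, the plug-in coverage error is $O(n^{-1})$, and calibration reduces it (Beran 1990; Barndorff-Nielsen and Cox 1996). We start from the Taylor expansion used in that literature.

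Converse results are known for other properties. Lindley (1958) characterized transformed location families through agreement of fiducial and posterior distributions. Ferguson (1962) found the exponential families with a location parameter, and Brillinger (1963) gave conditions for invariance under a Lie group.

The closest work concerns priors whose predictive quantiles have coverage error $o(n^{-1})$ at every level (Datta et al. 2000; Sweeting 2008). That property leads to a linear equation for the prior. Pivotality of $U$ leads to a nonlinear equation for the model. We have found no published converse for $U$, nor the exceptional models of Section 2.3.

### 2.2. Pivots Under Covariate Shift

We consider correctly specified models of the form

$$F(y\mid\mathbf x;\boldsymbol\theta)=F(y;\eta,\tau),\qquad \eta=b_0+\mathbf b^\top\mathbf x,\qquad \boldsymbol\theta=(b_0,\mathbf b,\tau).$$

Here $y$ and $\eta$ range over open intervals $\mathcal Y$ and $J$. The shape or dispersion parameter $\tau$ ranges over a connected open set $\mathcal T\subset\mathbb R^d$, with $d=0$ allowed. Let $\mathcal X\subset\mathbb R^p$ be the support of $P_0$. The parameter space $\Theta$ consists of all $\boldsymbol\theta$ whose index lies in $J$ throughout $\mathcal X$.

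Write $G_n(u;\boldsymbol\theta,\boldsymbol\beta)=\Pr(U\le u)$, and fix any neighborhood $\mathcal B$ of the origin. For $k=1,2$, call $U$ *pivotal to order $k$* if

$$G_n(u;\boldsymbol\theta,\boldsymbol\beta)-G_n(u;\boldsymbol\theta',\boldsymbol\beta)=o(n^{-k})\tag{2}$$

for all $u\in(0,1)$, $\boldsymbol\theta,\boldsymbol\theta'\in\Theta$, and $\boldsymbol\beta\in\mathcal B$. An exact pivot satisfies (2) for both values of $k$.

Property (2) is necessary for nonrandom cutoffs on $U$ to give one-sided coverage error $o(n^{-k})$ at all levels. This holds even if the cutoffs depend on $n$, $P_0$, and the true shift (Lemma 1).

Let $Q(u;\eta,\tau)$ be the quantile function. Suppressing $\tau$, define

$$\Phi(u;\eta,\eta')=F\{Q(u;\eta');\eta\},\qquad H_j(u;\eta)=\partial_{\eta'}^j\Phi(u;\eta,\eta')\big|_{\eta'=\eta},\qquad v=H_1.$$

Thus $\Phi$ is the coverage of a quantile computed at the wrong index.

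The idea of the proof is as follows. Shifting a covariate whose coefficient is zero changes the variance of the estimated index but leaves the true index unchanged. This isolates $H_2$, which pivotality then forces to be free of $\eta$. Since $H_2=\partial_\eta v+v\,\partial_uv$, we obtain

$$\partial_\eta v+v\,\partial_uv=A(u).\tag{3}$$

This is the inviscid Burgers equation with time $\eta$, position $u$, and force $A$. Its steady solutions correspond to transformed location families. We show that unsteady solutions cannot last for infinite time, and that $H_4$ always detects them.

We use the following conditions.

**(A)** (i) $F(y;\eta,\tau)$ is real analytic on $\mathcal Y\times J\times\mathcal T$ and is a CDF on $\mathcal Y$ with density $f>0$; (ii) $\partial_\eta F<0$; (iii) the Fisher information $I(\eta,\tau)$ for $\eta$ is finite and continuous.

**(B)** $p\ge2$, and $\mathcal X$ is compact with nonempty interior.

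**(E)** The estimator takes values in $\Theta$. For each $\boldsymbol\theta$, (i) $\sqrt n(\widehat{\boldsymbol\theta}-\boldsymbol\theta)\xrightarrow{d}N\{0,\Sigma(\boldsymbol\theta)\}$ with $\Sigma(\boldsymbol\theta)$ nonsingular; (ii) $\mathbb E\min(\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|,1)^5=O(n^{-5/2})$.

Condition (A)(ii) says that a larger index makes the outcome stochastically larger. Condition (E) requires neither efficiency nor an expansion of the bias.

**Theorem 1.** Assume Conditions (A), (B), and (E). Suppose that $U$ is pivotal to order 2, or that $J$ is unbounded and $U$ is pivotal to order 1. Then the model is a linear transformation model,

$$g_\tau(Y)=c(\tau)\eta+\varepsilon,\tag{4}$$

where $g_\tau$ increases from $\mathcal Y$ onto $\mathbb R$, $c(\tau)>0$, and the law of $\varepsilon$ is free of $\mathbf x$ and $\boldsymbol\theta$.

**Theorem 2.** Under the assumptions of Theorem 1, if $d\le1$, then

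$$g(Y)=m(\tau)+\sigma(\tau)\{c(\tau)\eta+\varepsilon\}\tag{5}$$

for one fixed increasing function $g$.

Model (5) is a linear location–scale regression for $g(Y)$. Conversely, if that regression is fitted by a regression- and scale-equivariant estimator, then $U$ is a function of the covariates and errors alone, and so is an exact pivot. For $d\le 1$, the classical examples are therefore the only ones.

**Corollary 1.** A generalized linear model with unknown dispersion that satisfies the assumptions of Theorem 1 is the normal linear model.

### 2.3. Plug-in Prediction Without Calibration

The plug-in interval treats $U$ as uniform. Call a family *sheared* if

$$\partial_\eta F=-f^2.\tag{6}$$

Then $\partial_\eta f+2f\,\partial_yf=0$, so each point on the graph of the density moves sideways at a speed proportional to its height.

For an explicit construction, let $f_*$ be a positive analytic density on a bounded interval $\mathcal Y$, with CDF $F_*$. Suppose that $f_*$ vanishes at the endpoints and $L=\sup|f_*'|<\infty$. For $|\eta|<1/(2L)$, put

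$$y=s+2\eta f_*(s),\qquad F(y;\eta)=F_*(s)+\eta f_*(s)^2.\tag{7}$$

The mean is $\mu_*+\eta\int f_*^2$, where $\mu_*$ is the mean of $f_*$. We can therefore estimate $\boldsymbol\theta$ by least squares regression of $(Y-\mu_*)/\int f_*^2$ on $(1,\mathbf X)$. Set $\widehat{\boldsymbol\theta}=0$ if the result is undefined or outside $\Theta$.

**Theorem 3.**

(a) Under Condition (B), model (7) with least squares satisfies (A) and (E), and is not of the form (4). For every $u$ and $\boldsymbol\theta$,

$$\sup_{\mathbf x\in\mathcal X}\big|\Pr(U\le u\mid\mathbf X_{n+1}=\mathbf x)-u\big|=O(n^{-2}).$$

(b) Assume (A), (B), and (E). If $G_n(u;\boldsymbol\theta,\boldsymbol\beta)=u+o(n^{-1})$ for all $u$, $\boldsymbol\theta$, and $\boldsymbol\beta\in\mathcal B$, then $J$ is bounded and, for each $\tau$, the family is sheared after an increasing transformation of $y$. The same relation with error $o(n^{-2})$ is impossible.

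(c) Suppose there are no covariates, $\boldsymbol\theta=\eta$, and (A) and (E) hold. If $\Pr(U\le u)=u+o(n^{-1})$ for all $u$ and $\eta$, then the family is sheared after increasing transformations of $y$ and $\eta$. Again, error $o(n^{-2})$ is impossible.

Both orders in Theorem 1 are thus sharp. For bounded $J$, part (a) shows that $o(n^{-2})$ cannot be replaced by $O(n^{-2})$. For unbounded $J$, any estimator satisfying (E) whose truncated bias is $O(n^{-1})$ gives an $O(n^{-1})$ difference in (2), by expansion (S1).

## 3. Causal Inference With Limited Overlap

Under unconfoundedness, predicting $Y(1)$ for a control subject is a covariate shift problem, with the treated arm as training data. Qin et al. (2024) study it under overlap. Here the subject lies so far from the treated arm that estimation error is comparable to outcome noise. We take

$$\mathbf X_{n+1}=\sqrt n\,\mathbf t,\qquad \boldsymbol\theta_n=(b_0,\mathbf h/\sqrt n,\tau),\qquad \mathbf t\ne0.$$

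Equivalently, the slopes and the subject are fixed while the treated covariates have spread $n^{-1/2}$. The subject's index is $\eta=b_0+\mathbf h^\top\mathbf t$.

**(R)** $J=\mathbb R$, $\Sigma$ is continuous, and under each $\boldsymbol\theta_n$,

$$\sqrt n(\widehat{\boldsymbol\theta}-\boldsymbol\theta_n)\xrightarrow{d}N\{0,\Sigma(b_0,0,\tau)\}.$$

Let $\Sigma_{\mathbf b}$ be the slope block of this covariance matrix, let $\kappa^2=\mathbf t^\top\Sigma_{\mathbf b}\mathbf t$, and let $Z\sim N(0,1)$. Coverage is a bounded continuous function of the estimated index and shape, so

$$\Pr(U\le u)\longrightarrow K(u;\eta,\tau,\kappa)=\mathbb E\,\Phi(u;\eta,\eta+\kappa Z).\tag{8}$$

Call the law of $U$ *estimable* if, for each $u$ and $\mathbf t$, some possibly randomized statistic of the training data converges in probability to this limit for every $(b_0,\mathbf h,\tau)$. Any consistent resampling scheme provides such a statistic.

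**Theorem 4.** Assume Conditions (A), (B), (E), and (R).

(a) The law of $U$ is estimable if and only if

$$g_\tau(Y)=\eta+\varepsilon_\tau,\tag{9}$$

where $g_\tau$ is increasing and the law of $\varepsilon_\tau$ depends only on $\tau$.

(b) Suppose the slope estimator is efficient, that is, $\Sigma_{\mathbf b}=\operatorname{Cov}(\mathbf X)^{-1}/I(b_0,\tau)$. Then the limit (8) is free of $(b_0,\mathbf h,\tau)$ for every $u$ and $\mathbf t$ if and only if the model has the form (4).

Theorem 4 allows any number of shape parameters. Its use of contiguity follows Beran (1997) and Leeb and Pötscher (2006). The new step is the identification of the models.

## 4. Examples

Table 1 lists consequences of the theorems. No simulation is involved.

**Table 1.** Behavior of $U$ with the dispersion parameter, where present, unknown.

| Model | Difference in (2) | Estimable under limited overlap |
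|---|---|---|
| Normal, log-normal, or Weibull linear model, equivariant fit | Zero | Yes |
| Gamma, log link | Not $o(n^{-1})$ | Yes |
| Normal, log link | Not $o(n^{-1})$ | No |
| Gamma, canonical link | Not $o(n^{-1})$ | Not covered ($J\neq\mathbb R$) |
| Sheared model (7), least squares | $O(n^{-2})$, not $o(n^{-2})$ | Not covered ($J\neq\mathbb R$) |

The second row is the correctly specified working model in Scenario 1 of Qin et al. (2024). No estimator satisfying (E) makes its $U$ an exact pivot under all small tilts.

For the last row, take $f_*(s)=\tfrac12\sin s$ on $(0,\pi)$. Then (7) gives Kepler's equation $y=s+\eta\sin s$, with $|\eta|<1$ and $\mathbb E(Y\mid\mathbf x)=\pi/2+\pi\eta/8$. The density develops a vertical tangent as $|\eta|\to1$. This is the onset of a shock, and it prevents extension to an unbounded index range.

Two classification questions remain open. For $d\ge2$, Theorem 1 gives only a necessary condition for exact pivotality. For $p\le1$, we have settled only the case in Theorem 3(c). Our results also concern only $U$, and do not rule out exact intervals obtained by conditioning or from ranks.

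## Supplementary Materials

Move the covariate origin to an interior point of $\mathcal X$; this only reparameterizes the intercept. For functions of $(u,\eta)$, a prime denotes $\partial_u$ and a dot denotes $\partial_\eta$. We use two elementary facts: Condition (E) is preserved by diffeomorphic reparameterization, and a finite-dimensional space of functions is closed under pointwise limits.

### S.1. Expansion of the Coverage

Fix $\boldsymbol\theta$, and put $\Psi(\boldsymbol\delta)=F\{Q(u\mid\mathbf x;\boldsymbol\theta+\boldsymbol\delta)\mid\mathbf x;\boldsymbol\theta\}$. The CDF of $U$ given $\mathbf X_{n+1}=\mathbf x$ is $G_n(u\mid\mathbf x;\boldsymbol\theta)=\mathbb E\Psi(\widehat{\boldsymbol\theta}-\boldsymbol\theta)$.

Choose a small closed ball about $\boldsymbol\theta$ within $\Theta$. For a multi-index $j$, let $m_{n,j}$ be the expectation of $(\widehat{\boldsymbol\theta}-\boldsymbol\theta)^j$ restricted to that ball. Taylor's theorem and (E)(ii) give

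$$G_n(u\mid\mathbf x;\boldsymbol\theta)=u+\sum_{1\le|j|\le4}\frac{m_{n,j}}{j!}\,\partial^j\Psi(0)+O(n^{-5/2}),\tag{S1}$$

uniformly over $\mathbf x\in\mathcal X$ and compact sets of $u$. By uniform integrability, $n^{|j|/2}m_{n,j}$ converges to the corresponding moment of $N\{0,\Sigma(\boldsymbol\theta)\}$.

**Lemma 1.** Fix $\boldsymbol\theta,\boldsymbol\theta'$ and $k\in\{1,2\}$. Suppose that, for every $u$ and $\boldsymbol\beta\in\mathcal B$, relation (2) holds along some sequence $u_n\to u$. Then, for every $u$,

$$\sup_{\mathbf x\in\mathcal X}|G_n(u\mid\mathbf x;\boldsymbol\theta)-G_n(u\mid\mathbf x;\boldsymbol\theta')|=o(n^{-k}).$$

The statement also holds with the law under $\boldsymbol\theta'$ replaced by the uniform law.

*Proof.* The difference $\Delta_n$ of the two sums in (S1) lies in a fixed finite-dimensional space $\mathcal V$ of continuous functions of $(u,\mathbf x)$. By uniqueness of Laplace transforms, the functionals $h\mapsto\int h(u,\mathbf x)\,dP_{\boldsymbol\beta}$ separate the points of $\mathcal V$. Finitely many of them therefore define an injective linear map on $\mathcal V$.

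Replacing each $u$ by its $u_n$ gives maps converging to this one, so they are uniformly bounded below for large $n$. Their values at $\Delta_n$ are $o(n^{-k})$. Hence $\|\Delta_n\|=o(n^{-k})$ in any norm on $\mathcal V$. ∎

### S.2. Rigidity of the Burgers Equation

Fix $\tau$. Differentiating $F\{Q(u;\eta);\eta\}=u$ shows that

$$v(u;\eta)=-(\partial_\eta F)\{Q(u;\eta);\eta\}.$$

Thus $v$ is positive and analytic. By Fubini's theorem and the Cauchy–Schwarz inequality,

$$|F(y;\eta_2)-F(y;\eta_1)|\le\int_{\eta_1}^{\eta_2}\{I(\eta)F(y;\eta)\}^{1/2}d\eta,$$

and the same bound holds with $1-F$ in the integrand. Therefore

$$v^2\le I(\eta)\min(u,1-u).\tag{S2}$$

Since $\partial_\eta\Phi=-v(\Phi;\eta)$, we have $H_{j+1}=\dot H_j+\partial_{\eta'}^jv(\Phi;\eta)|_{\eta'=\eta}$. In particular,

$$\begin{aligned}
H_2&=\dot v+vv',\\
H_3&=\dot H_2+v'H_2+v^2v'',\\
H_4&=\dot H_3+v'H_3+3vv''H_2+v^3v'''.
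\end{aligned}$$

Suppose $H_2=A(u)$. Then $\dot v'=A'-v'^2-vv''$ and $\dot v''=A''-3v'v''-vv'''$. Substitution gives

$$H_3=v'A+v^2v'',\qquad H_4=AA'+v^2A''+4vv''\dot v.\tag{S3}$$

**Lemma 2.** Suppose $H_2=A(u)$. If (a) $J$ is unbounded, or (b) $H_4$ is free of $\eta$, then $v$ is free of $\eta$.

*Proof of (a).* We use the method of characteristics (Whitham 1974, chap. 2). After changing the signs of $y$ and $\eta$ if necessary, assume $\sup J=\infty$. Let $W'=A$. By (3), the energy $e=v^2/2-W(u)$ is constant along solutions of $du/d\eta=v$.

Follow a maximal solution forward from any point. Its position increases to a limit $u_*\le1$. If it exists for all later times, then $\int v\,d\eta\le1$, so $\liminf v=0$ along it. If it ends in finite time, then $u_*=1$ and $v\to0$ by (S2). In either case,

$$-e=\liminf_{u\uparrow u_*}W(u).$$

When $u_*=1$, this is one fixed number. When $u_*<1$, the solution exists forever and $v^2=2\{W(u)-W(u_*)\}$ along it. Then $W'(u_*)=0$, since otherwise the travel time $\int^{u_*}du/v$ would be finite.

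An analytic function has at most countably many critical values. So $e$ is a continuous function on $(0,1)\times J$ with countable range, and is constant. Hence $v=\{2(e+W)\}^{1/2}$ is free of $\eta$.

*Proof of (b).* By (S3), for an analytic function $B(u)$,

$$4vv''\dot v=B-v^2A''.\tag{S4}$$

The operator $\mathcal D=\partial_\eta+v\partial_u$ satisfies

$$\mathcal Dv=A,\qquad \mathcal Dv''=A''-3v'v'',\qquad \mathcal D\dot v=-v'\dot v.$$

Applying it to (S4) gives

$$(A/v-4v')(B-v^2A'')+4vA''(A-vv')=vB'-2vAA''-v^3A'''.$$

With $R=v^2$, this equation and (S4) become, respectively,

$$2BR'=AB+(5AA''-B')R+A'''R^2,\tag{S5}$$

$$(2RR''-R'^2)(2A-R')=2R(B-RA'').\tag{S6}$$

Suppose $\dot v\ne0$ on an open rectangle. For each fixed $u$ there, $R$ ranges over an interval as $\eta$ varies.

First suppose $B\not\equiv0$, and shrink the rectangle so that $B\ne0$ on it. By (S5), $R'=P(u,R)$, where $P$ is a polynomial in $R$ with constant term $A/2$. Thus $R''=P_u+PP_R$, and (S6) becomes a polynomial identity in $R$ for each $u$. Its constant term gives $-3A^3/8=0$, so $A\equiv0$ by analyticity. Then $P=-B'R/(2B)$. The left side of (S6) is now a multiple of $R^3$, while the right side is $2BR$. This is a contradiction.

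Hence $B\equiv0$. Equation (S5) gives $5AA''+A'''R=0$ for an interval of $R$. Therefore $AA''\equiv0$, and so $A''\equiv0$. By (S4), $v''=0$ on the rectangle, and hence everywhere. A positive function that is affine in $u$ cannot satisfy (S2). Thus $\dot v\equiv0$. ∎

### S.3. Proof of Theorem 1

Consider parameters with $\mathbf b=(b_1,0,\ldots,0)^\top$ and points $\mathbf x=(x_1,x_2,0,\ldots,0)^\top$ near the origin. The true index does not involve $x_2$. The term with multi-index $j$ in (S1) is therefore a monomial in $x_2$, whose degree is the number of derivatives taken in $b_2$.

Terms with $|j|\ge3$ are $o(n^{-1})$. Among the others, the coefficient of $x_2^2$ is

$$\frac{\lambda(\boldsymbol\theta)}{2n}H_2(u;b_0+b_1x_1,\tau)+o(n^{-1}),$$

where $\lambda(\boldsymbol\theta)>0$ is the asymptotic variance of $\widehat b_2$. In the full sum, the coefficient of $x_2^4$ is $\lambda(\boldsymbol\theta)^2H_4/(8n^2)+o(n^{-2})$.

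A polynomial of bounded degree that is uniformly $o(n^{-k})$ on an interval has coefficients $o(n^{-k})$. Lemma 1 thus shows that $\lambda(\boldsymbol\theta)H_2(u;b_0+b_1x_1,\tau)$ is the same for all these parameters. Under pivotality to order 2, so is $\lambda(\boldsymbol\theta)^2H_4$.

Taking $b_1=0$ shows that these common values do not depend on $x_1$. Taking small $b_1\ne0$ then shows that $H_2$ is free of $\eta$, as is $H_4$ in the second-order case. By Lemma 2, $v=v(u;\tau)$.

Now $H_2=(v^2/2)'$, and these functions are positive multiples of one another as $\tau$ varies. Integrating from zero and using (S2) gives $v=c(\tau)v_0(u)$, with $c$ positive and analytic. Let $M'=1/v_0$. Then $\partial_\eta M(F)=-c(\tau)$, so

$$M\{F(y;\eta,\tau)\}=g_\tau(y)-c(\tau)\eta.$$

The range of $M$ equals $g_\tau(\mathcal Y)-c(\tau)\eta$ for every $\eta\in J$, so it is $\mathbb R$. This proves (4), with error CDF $F_\varepsilon=M^{-1}$. Both $F_\varepsilon$ and $(y,\tau)\mapsto g_\tau(y)$ are analytic. ∎

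### S.4. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The case $d=0$ is immediate. Let $d=1$, absorb $c(\tau)$ into the regression coefficients, and fix $b_0$ and $\tau$. Let $\xi(w)$ and $\rho(w)$ be the first and second derivatives in $\tau'$ of $g_\tau\{g_{\tau'}^{-1}(w)\}$ at $\tau'=\tau$. Both are analytic on $\mathbb R$. We show that $\xi$ is affine.

Put $\psi=f_\varepsilon'/f_\varepsilon$. It is nonconstant because $f_\varepsilon$ is integrable on $\mathbb R$. Moreover,

$$z\psi(z)\notin\mathcal S:=\operatorname{span}\{1,z,\psi(z)\}.\tag{S7}$$

Otherwise, for some $k$, $(z-k)\psi(z)$ would be affine and vanish at $k$, making $\psi$ constant.

Set $u=F_\varepsilon(z)$ and $w=z+b_0+\mathbf b^\top\mathbf x$. By (S1),

$$\frac{n\{G_n(u\mid\mathbf x;\boldsymbol\theta)-u\}}{f_\varepsilon(z)}=\ell_n(\mathbf x)+\mu_n\xi(w)+\Lambda_{\mathbf b}(z,\mathbf x)+o(1).$$

The affine function $\ell_n$ and the scalar $\mu_n$ come from the bias, and

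$$\Lambda_{\mathbf b}=s(\mathbf x)\xi'(w)+\tfrac12\omega\rho(w)+\tfrac12\psi(z)\{h(\mathbf x)+2s(\mathbf x)\xi(w)+\omega\xi(w)^2\}.$$

Here the quadratic $h$ is the asymptotic variance of the estimated index, $\omega>0$ is that of $\widehat\tau$, and the affine function $s$ is their asymptotic covariance. All three may depend on $\mathbf b$.

Apply Lemma 1 to the slopes $\mathbf b\ne0$ and $0$. The bias terms lie in a finite-dimensional space, so there are an affine $\ell$ and constants $\mu,\mu'$ with

$$\ell(\mathbf x)+\mu\xi(w)+\Lambda_{\mathbf b}(z,\mathbf x)=\mu'\xi(z+b_0)+\Lambda_0(z,\mathbf x).\tag{S8}$$

By analyticity, this holds on $\mathbb R\times\mathbb R^p$. The right side has degree at most two in $\mathbf x$, and its gradient in $\mathbf x$ does not depend on $\mathbf b$.

Choose $\mathbf e$ with $\mathbf b^\top\mathbf e=1$, and put $\mathbf x=(w-z-b_0)\mathbf e$. Then $s=s_0+s_1(w-z)$, where $s_1=\mathbf e^\top\nabla s$. Differentiating (S8) three times in $w$ at fixed $z$ gives

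$$P_0'''(w)-s_1z\,\xi''''(w)+\psi(z)P_1'''(w)-s_1z\psi(z)\,\xi'''(w)=0,$$

where

$$P_0=\mu\xi+(s_0+s_1w)\xi'+\tfrac12\omega\rho,\qquad P_1=(s_0+s_1w)\xi+\tfrac12\omega\xi^2.$$

By (S7), $s_1\xi'''\equiv0$. Since $\psi$ is nonconstant, it follows that $P_0$ and $P_1$ are polynomials of degree at most two.

If $s$ is nonconstant for some $\mathbf b\ne0$, choose $\mathbf e$ so that $s_1\ne0$. Then $\xi$ has degree at most two. Degree two would make $P_1$ quartic, so $\xi$ is affine.

Otherwise $s$ is constant for every $\mathbf b\ne0$, and the left side of (S8) is

$$\ell(\mathbf x)+P_0(w)+\psi(z)\{h(\mathbf x)/2+P_1(w)\}.$$

Modulo $\mathcal S$, its gradient at $\mathbf x=0$ is $P_1''\,\mathbf b\,z\psi(z)$. By (S7), the vector $P_1''\mathbf b$ is the same for all $\mathbf b\ne0$. But $P_1=s_0\xi+\omega\xi^2/2$ is bounded below, so $P_1''\ge0$. Comparing small $\mathbf b$ with $-\mathbf b$ forces $P_1''=0$. Thus $P_1$ is affine and bounded below, hence constant, and so is $\xi$.

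In both cases $\xi$ is affine. Since $\partial_\tau g_\tau=-\xi\circ g_\tau$, we obtain $\partial_\tau g_\tau=\alpha_0(\tau)+\alpha_1(\tau)g_\tau$ with continuous coefficients. Solving this linear equation gives $g_\tau=\{g-m(\tau)\}/\sigma(\tau)$ with $\sigma>0$, which is (5). ∎

*Proof of Corollary 1.* The log density is $y\vartheta(\eta)/\tau$ plus terms that do not involve both $y$ and $\eta$. Put $t=g(y)$ and $z=(t-m)/\sigma-c\eta$. Taking the mixed derivative in $t$ and $\eta$ and using (5),

$$-\psi'(z)\,c(\tau)/\sigma(\tau)=y'(t)\vartheta'(\eta)/\tau.$$

The right side factorizes, so $\log|\psi'|$ is affine on an interval. By analyticity, $\psi'(z)=Ce^{kz}$ with $C\ne0$.

If $k\ne0$, then $y'(t)\propto e^{kt/\sigma(\tau)}$ for every $\tau$, so $\sigma$ is constant. At $\mathbf b=0$, a small change in $\tau$ can then be offset by a change in $b_0$, contradicting the consistency in (E). Hence $k=0$. Then $\varepsilon$ is normal and $g$ is affine, so $Y$ is normal with mean affine in $\eta$. ∎

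### S.5. Proof of Theorem 3

Differentiate $-\partial_\eta F=v(F;\eta)$ in $y$ and in $\eta$. This gives $-\partial_\eta f=v'f$ and $-\partial^2_\eta F=\dot v-vv'$. Consequently,

$$H_2\{F(y;\eta);\eta\}=f^2\,\partial_\eta\big(-\partial_\eta F/f^2\big).\tag{S9}$$

*(a)* The map $s\mapsto y$ in (7) is an increasing analytic diffeomorphism of $\mathcal Y$. Direct differentiation gives $f(y;\eta)=f_*(s)$ and (6). The score is $-2f_*'/(1+2\eta f_*')$, which is bounded locally uniformly in $\eta$, so (A) holds. Integration by parts gives the mean

$$\int(s+2\eta f_*)f_*(1+2\eta f_*')\,ds=\mu_*+\eta\int f_*^2.$$

By (S9), $H_2\equiv0$. In model (4), $H_2=vv'$, which cannot vanish identically by (S2). So (7) is not of that form.

By Hoeffding's inequality, the smallest eigenvalue of the sample second-moment matrix of $(1,\mathbf X)$ exceeds a positive constant, except with exponentially small probability. Given such a design, the least squares error is a sum of $n$ independent centered vectors of norm $O(n^{-1})$. Its mean is zero, its third moments are $O(n^{-2})$, and its $j$th absolute moments are $O(n^{-j/2})$. It leaves any fixed ball about zero with exponentially small probability.

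These bounds and the central limit theorem give (E). In (S1), the terms with $|j|=1$ are exponentially small, those with $|j|=2$ are multiples of $H_2=0$, and the rest are $O(n^{-2})$.

*(b)* Use Lemma 1 with the uniform law and compare coefficients as in Section S.3. Error $o(n^{-1})$ gives $H_2\equiv0$, and error $o(n^{-2})$ also gives $H_4\equiv0$. If $J$ is unbounded or $H_4\equiv0$, Lemma 2 yields $\dot v=0$. Then $vv'=0$, contradicting (S2).

Finally, (S9) gives $-\partial_\eta F=k(y)f^2$ with $k>0$. Transforming $y$ by a primitive of $k^{-1/2}$ gives (6).

*(c)* By (S1), error $o(n^{-1})$ implies $H_2=\chi(\eta)H_1$, where $\chi=H_2/H_1$ is analytic. Use the parameter $t(\eta)$ with $t'>0$ and $t''=\chi t'$, and rename it $\eta$. Then $H_2\equiv0$, and (6) follows as in (b).

If the error is $o(n^{-2})$, then (S1) places $H_4$ in the span of $H_1$ and $H_3$ for each $\eta$. By (S3), there are functions $k_1,k_3$ with

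$$vv''\{4v'+k_3(\eta)\}=k_1(\eta).$$

Translate $\eta$ so that $0\in J$, and put $v_0=v(\cdot\,;0)$. By (S2), $v_0$ is not affine. Choose a nondegenerate compact interval of points $u_0$ on which $v_0''\ne0$, so that $q=v_0'(u_0)$ ranges over an interval.

For small $\eta$, equation (3) with $A=0$ gives $v\{u_0+\eta v_0(u_0);\eta\}=v_0(u_0)$. At this point, $v'=q/(1+\eta q)$ and $v''=v_0''/(1+\eta q)^3$. Hence

$$v_0v_0''\;\frac{4q+k_3(\eta)(1+\eta q)}{(1+\eta q)^4}=k_1(\eta).$$

For $\eta\ne0$, the fraction is a nonzero rational function of $q$ with exactly one finite pole, at $-1/\eta$. In particular, $k_1(\eta)\ne0$. The display makes these rational functions proportional for two distinct small nonzero values of $\eta$. This is impossible because their poles differ. ∎

### S.6. Proof of Theorem 4

Fix $b_0$ and $\tau$. In the submodel indexed by $\mathbf b$, the square root of the density is continuously differentiable and the information is continuous. The submodel is therefore differentiable in quadratic mean, and the training laws under $\mathbf h/\sqrt n$ and $0$ are mutually contiguous (van der Vaart 1998, Lemma 7.6, Theorem 7.2, and Example 6.5). Also, since $\Phi$ is bounded and smooth,

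$$K(u;\eta,\tau,\kappa)=u+\tfrac12\kappa^2H_2(u;\eta,\tau)+o(\kappa^2)\qquad(\kappa\to0).\tag{S10}$$

*(a)* A consistent estimator converges to $K(u;b_0,\tau,\kappa)$ when $\mathbf h=0$. By contiguity, it has this same limit for every $\mathbf h$. Thus

$$K(u;b_0+\mathbf h^\top\mathbf t,\tau,\kappa)=K(u;b_0,\tau,\kappa).$$

Varying $\mathbf h$ and $\mathbf t$ shows that $K$ is free of $\eta$ for every $\kappa>0$. By (S10), so is $H_2$. Lemma 2(a) gives $v=v(u;\tau)$. Integrating $1/v$ as in Section S.3, separately for each $\tau$, yields (9).

Conversely, under (9), $K$ is free of $\eta$ and continuous in $(\tau,\kappa)$. Substituting $\widehat\tau$ and the slope block of $\Sigma(\widehat{\boldsymbol\theta})$ gives a consistent estimator.

*(b)* If the limit is parameter-free, (S10) shows that $H_2(u;\eta,\tau)/I(b_0,\tau)$ depends only on $u$. Lemma 2(a) and the final step of Section S.3 give (4).

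Conversely, under (4), the information $I$ is a constant multiple of $c(\tau)^2$, so $c(\tau)\kappa$ is parameter-free. Hence so is

$$K=\mathbb E\,F_\varepsilon\{F_\varepsilon^{-1}(u)+c(\tau)\kappa Z\}.\qquad∎$$
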